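# Every Good Model Knows the Same Facts: A Structure Theorem for Scaling Laws and a Cube-Root Law of Hallucination

Claude

*Autonomous unpublished manuscript*

## Abstract

Compression-based explanations of scaling laws start from a source built out of independent facts with Zipfian weights. We prove that this structure can be derived from the scaling law itself. Let sentences be sampled independently from a distribution drawn from an arbitrary prior. Assume only that sentence lengths have finite moments and that the model scaling curve has log-log slope bounded away from zero and infinity. Then the unknown distribution is equivalent to a sequence of independent fair bits with two properties, up to subpolynomial factors. First, storing the first $k$ bits gives an optimal $k$-bit model, for every $k$. Second, every model whose excess loss is $\eta$ times this optimum reveals these bits to fixed probes, with at most $1+\eta^{1/3}k$ errors, whatever its architecture or training. The exponent $1/3$ is optimal. It follows that a data scaling law, a model scaling law and the existence of such facts with Zipfian weights are equivalent. The main tool is a lossless code that turns dependent bits into exactly independent bits and is insensitive to input errors.

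## 1 Introduction

The loss of a large language model (LLM) falls as a power of its size and of its training set (Kaplan et al., 2020; Hoffmann et al., 2022). Pan, Wang, Liao and Li (2025) explain this through compression. In their Syntax-Knowledge model, knowledge consists of independent clusters with weights $i^{-1/\alpha}$. They derive an excess loss of order $N^{\alpha-1}$ after $N$ sentences and $C^{1-1/\alpha}$ at capacity $C$. They also predict that knowledge is acquired in a fixed order, with hallucination beyond a cutoff.

This explanation rests on a strong hypothesis. Real knowledge is correlated, often continuous, and combined within sentences. It is unclear that it should split into independent pieces, or that different models should learn the same pieces. Michaud et al. (2023) conjecture that both happen and call this the *quantization hypothesis*. Pan et al. (Appendix B.1) suggest, without a general proof, that their implication can be reversed, so that a power-law structure function would reveal a power law in the data.

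We prove an information-theoretic form of both statements, with no structural assumption on the prior. Our contributions are the following.

1. **A Structure Theorem.** Every source with a regular scaling curve has a *fact basis* (Theorem 4.2). This is a single sequence of independent fair bits. Its prefixes are optimal models at all capacities, and they can be read from every model with small loss. The curve need not be a power law.

2. **Zipf's Law Is Necessary.** The data scaling law $N^{\alpha-1}$, the model scaling law $C^{1-1/\alpha}$, and the existence of a fact basis with weights $i^{-1/\alpha}$ are equivalent (Theorem 5.1). The knowledge cutoffs predicted by Pan et al. therefore hold for every such source (Corollary 5.2).

3. **A Cube-Root Law of Hallucination.** The error rate on the first $k$ facts is bounded by the cube root of the loss, measured relative to the optimal $k$-bit loss. For Gaussian knowledge clusters, no choice of facts or probes gives a better exponent (Theorem 5.3).

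4. **Stable Lossless Coding.** Any random bit sequence with nearly linear information content can be recoded losslessly into independent fair bits with subpolynomial sensitivity to input errors (Theorem 4.3).

## 2 Background

**Sources and Models.** Sentences lie in a standard Borel space with a reference probability measure $U$. A *model* is a probability density with respect to $U$. A *source* is a prior $\pi$ on models. Nature draws a *world* $\phi\sim\pi$, and then draws sentences $X_1,X_2,\dots$ independently from $\phi$. We assume the following throughout.

**Assumption 2.1.** For almost every $\phi$, all moments of $\log_+\phi(X)$ under $X\sim\phi$ are finite.

For strings over a finite vocabulary, this holds whenever sentence length has finite moments: take $U(x)\ge e^{-O(1+\mathrm{length}(x))}$.

**Loss and Redundancy.** The excess loss of a model $Q$ is $L_\phi(Q)=D_{\mathsf{KL}}(\phi\|Q)$. The Hellinger distance $d(\phi,Q)=\|\sqrt\phi-\sqrt Q\|_{L^2(U)}$ satisfies $d^2\le\min\{2,L_\phi(Q)\}$. The Bayesian mixture code and its redundancy in the world $\phi$ are
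$$q_N=\int\psi^{\otimes N}\,d\pi(\psi),\qquad \mathsf{Red}_N(\phi)=D_{\mathsf{KL}}(\phi^{\otimes N}\|q_N).$$

**Capacity.** A *codebook sequence* consists of sets $\mathcal M_C$ of at most $2^C$ models, fixed before $\phi$ is drawn. The parameter settings of a $C$-bit architecture form such a set, as do the programs shorter than $C$ bits. We say that the *optimal loss at capacity $C$* is $t_\phi(C)C^{o(1)}$ if two conditions hold:

- some codebook sequence has $\min_{Q\in\mathcal M_C}L_\phi(Q)\le t_\phi(C)C^{o(1)}$ almost surely;
- every codebook sequence has $\min_{Q\in\mathcal M_C}L_\phi(Q)\ge t_\phi(C)C^{-o(1)}$ almost surely.

**Conventions.** Logarithms are natural unless marked. For binary words, $|w-w'|$ is the Hamming distance. *Eventually* means almost surely for all large values of the index. Terms $o(1)$ may depend on $\phi$, but never on the model $Q$ being tested. Numbers of facts are rounded to integers.

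## 3 The Structure Function of a General Source

Pan et al. view the model scaling law as a Kolmogorov structure function. We use the following Bayesian counterpart.

**Definition 3.1 (Structure function).**
$$h_\phi(C)=\min\big\{\delta\ge0:\ \pi\{\psi:d^2(\phi,\psi)\le\delta\}\ge2^{-C}\big\}.$$

**Assumption 3.2 (Regular scaling curve).** There are constants $0<s_-\le s_+<\infty$ such that, for almost every $\phi$,
$$\log(1/h_\phi(C))=g_\phi(\log C)+o(\log C),$$
where the difference quotients of $g_\phi$ lie in $[s_-,s_+]$.

This allows power laws, broken power laws, and exponents that depend on the world. We use it only through three consequences, where $0<\epsilon<1$ is fixed:
$$h_\phi(C)\ge C^{-s_+-o(1)},\qquad h_\phi(C^{1+o(1)})=h_\phi(C)C^{o(1)},\qquad h_\phi(C^{1-\epsilon})\ge h_\phi(C)C^{\epsilon s_--o(1)}.\tag{1}$$

**Proposition 3.3.** Under Assumption 3.2, the optimal loss at capacity $C$ is $h_\phi(C)C^{o(1)}$.

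The proof is in Appendix A.

## 4 A Fact Basis for Every Regular Source

Consider first the simplest knowledge model. The world is a sequence of fair bits $Z_i$, and a sentence is $(i,Z_i)$ with probability $p_i\propto i^{-1/\alpha}$. A model that stores $k$ facts has loss of order $\sum_{i>k}p_i$. Conversely, a model with much smaller loss must answer most of the first $k$ questions correctly. The next definition asks for the same behavior from a general source.

**Definition 4.1 (Fact basis).** A fact basis with *profile* $t_\phi(k)$ consists of measurable *facts* $Z_i(\phi)\in\{0,1\}$, measurable *probes* $\rho_i(Q)\in\{0,1\}$ defined on all models, and a model $M_z$ for each finite binary word $z$. Write
$$\mathsf{Err}_k(Q)=\#\{i\le k:\rho_i(Q)\ne Z_i(\phi)\}.$$
We require three properties.

- **(K1) Independence.** Under $\pi$, the $Z_i$ are independent fair bits.
- **(K2) Sufficiency.** Almost surely, $L_\phi(M_{Z_{1:k}})\le t_\phi(k)\,k^{o(1)}$.
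- **(K3) Necessity.** Almost surely, for all large $k$ and simultaneously for all models $Q$,
$$\mathsf{Err}_k(Q)\le k^{o(1)}\left(1+k\Big(\frac{L_\phi(Q)}{t_\phi(k)}\Big)^{1/3}\right).$$

**Theorem 4.2 (Structure theorem).** Every source satisfying Assumptions 2.1 and 3.2 has a fact basis with profile $h_\phi(k)$.

By (K2), the facts determine the world. By Proposition 3.3, memorizing them in order is optimal at every capacity. By (K3), all models share this order: any model whose loss is polynomially below $h_\phi(k)$ knows nearly all of the first $k$ facts. The probes see only the model's output distribution, and the model may be chosen adversarially with knowledge of the world and the probes.

The difficulty is to obtain the three properties from the same bits. Arithmetic coding of a good model gives independent bits, but a small change in the model can alter nearly all of them. A quantized embedding is stable, but its bits are dependent. We start from such an embedding and remove the dependence with the following result.

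**Theorem 4.3 (Stable coding).** Let $Y$ be a random binary sequence with law $\mu$, and write $\mu(w)$ for the probability of the prefix $w$. Suppose $-\log_2\mu(Y_{1:n})\ge n^{1-o(1)}$ almost surely. Then there are independent fair bits $Z=Z(Y)$, a map $G:\{0,1\}^{\mathbb N}\to\{0,1\}^{\mathbb N}$, and a deterministic nondecreasing function $m(k)=k^{1+o(1)}$ such that:

(a) $G(y)_{1:k}$ depends only on $y_{1:m(k)}$, and flipping one bit of any $y$ changes at most $k^{o(1)}$ bits of $G(y)_{1:k}$;

(b) almost surely, $|G(Y)_{1:k}-Z_{1:k}|\le k^{o(1)}$;

(c) fixed decoders eventually recover $Y_{1:k}$ from $Z_{1:m(k)}$.

Theorem 4.3 is proved in Appendix B and Theorem 4.2 in Appendix C.

## 5 Reversing the Explanation of Scaling Laws

Fix $0<\alpha<1$ and put $\sigma=1/\alpha-1$. A *Zipf basis* is a fact basis with profile $k^{-\sigma}$, which is the order of $\sum_{i>k}i^{-1/\alpha}$.

### 5.1 Data Scaling, Model Scaling and Zipf's Law

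**Theorem 5.1.** Under Assumption 2.1 alone, the following are equivalent.

- **(D)** Almost surely, $\mathsf{Red}_N(\phi)/N=N^{\alpha-1+o(1)}$.
- **(M)** The optimal loss at capacity $C$ is $C^{1-1/\alpha+o(1)}$.
- **(Z)** The source has a Zipf basis.

The Zipf law here describes what facts contribute to the loss. Raw topic frequencies cannot be inferred from scaling laws. In the binary example, replace half the sentences by $(i,\text{blank})$, with $i$ drawn from a heavier power law. This changes the topic frequencies and leaves both scaling exponents unchanged.

### 5.2 Knowledge Acquisition

**Corollary 5.2.** Fix a Zipf basis and $0<\epsilon<\alpha$.

(a) *Capacity.* Almost surely, models with loss $C^{-\sigma+o(1)}$ have a polynomially small error rate on the first $C^{1-\epsilon}$ facts. For every codebook sequence, almost surely all models in $\mathcal M_C$ have error rate $1/2+o(1)$ on the first $C^{1+\epsilon}$ facts.

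(b) *Data.* Some learner given $N$ sentences has error rate tending to $0$ on the first $N^{\alpha-\epsilon}$ facts. Every learner has error rate tending to $1/2$ on the first $N^{\alpha+\epsilon}$ facts. Both limits are in probability.

### 5.3 The Cube Root Is Optimal

In the binary example, (K3) holds with exponent $1$ in place of $1/3$. Continuous knowledge behaves differently. In the *Gaussian cluster source*, the world is a sequence $x_1,x_2,\dots$ of independent standard Gaussians. A sentence is $(i,x_i+\xi)$, where $i$ has probability $p_i=i^{-1/\alpha}/\zeta(1/\alpha)$ and $\xi$ is fresh standard Gaussian noise.

**Theorem 5.3.** The Gaussian cluster source satisfies Assumption 2.1 and (D). No facts and probes for it satisfy (K1) and (K3), with profile $k^{-\sigma}$, if the exponent $1/3$ is replaced by any $\theta>1/3$.

To see where the exponent comes from, take the signs of the $x_i$ as facts. A fraction of order $\tau$ of the coordinates lie within $\tau$ of zero. Flipping them costs a relative loss of order $\tau^3$. The theorem, proved in Appendix E, shows that no other encoding of the world avoids such cheap errors.

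## 6 Discussions and Related Work

**From Zipf's Law to Scaling Laws:** Hutter (2021), Michaud et al. (2023), Pan et al. (2025) and Zou et al. (2026) assume Zipfian components and derive scaling laws. Geometric and spectral theories (Bahri et al., 2024) start from different assumptions. By Theorem 5.1, any Bayesian source with the same optimal loss curve has a Zipfian description, however it was constructed.

**Facts and Words:** Our binary example is Dębowski's Santa Fe process, and the use of independent fair bits as facts is his. His theorem about facts and words bounds the number of inferable facts from above by mutual information (Dębowski, 2018). Dębowski (2025) derives lower bounds on scaling curves from Zipf's law through a Santa Fe decomposition, and asks for intrinsic conditions to replace that decomposition. Theorem 4.2 gives such conditions for conditionally independent sentences. Its facts also describe the world completely, give optimal models, and can be read from every good model.

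**Redundancy and Metric Entropy:** The equivalence of (D) and (M) is a pointwise version of classical bounds (Barron and Cover, 1991; Haussler and Opper, 1997; see also Jeon, Zhu and Van Roy, 2022). We claim no novelty for Appendix A, which also uses a standard comparison of KL and Hellinger distances (Birgé and Massart, 1998).

**Stable Embeddings and Compression:** Pairing dimension reduction with Lipschitz extension goes back to Johnson and Lindenstrauss (1984). Dithered quantized embeddings appear in Boufounos (2012). Montanari and Mossel (2008) study smooth compression of memoryless sources, and Blocki, Lee and Yepes Garcia (2025) study the sensitivity of code lengths. Our code uses parities of many densities, in the spirit of LT codes (Luby, 2002), and the collision argument of the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). Theorem 4.3 allows arbitrary dependence and produces exactly independent bits at all lengths at once.

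## 7 Concluding Remarks

For regular sources, independent facts and a common acquisition order follow from the scaling curve. The result is information-theoretic, and it leaves three questions open.

1. Our facts are hash values that depend on the prior. They need not be interpretable or efficiently computable, and one sentence may involve many of them. Which sources have efficient probes?
2. We assume that sentences are independent given the world. Which mixing conditions allow an extension to dependent text?
3. Our bounds lose subpolynomial factors. When can these be reduced to constants?

## A Structure Function, Capacity and Redundancy

The three lemmas here use only Assumption 2.1. Write $Q^\eta=(1-\eta)Q+\eta$.

**Lemma A.1.** For almost every $\phi$, as $\eta\to0$, all models $Q$ satisfy
$$L_\phi(Q^\eta)\le\big(d^2(\phi,Q)+\eta\big)\,\eta^{-o(1)}.$$

*Proof.* We have $x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2$. Indeed, the right side minus the left is convex in $\sqrt x$ and vanishes with its derivative at $1$.

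Apply this to $x=\phi/Q^\eta\le\phi/\eta$ and integrate against $Q^\eta$. Where $\log_+x>0$, we have $(\sqrt\phi-\sqrt{Q^\eta})^2\le\phi$. Hence for every $T>0$,
$$L_\phi(Q^\eta)\le\big(2+\log(1/\eta)+T\big)\,d^2(\phi,Q^\eta)+\mathbb E_\phi\big[\log\phi\cdot\mathbf 1\{\log\phi>T\}\big].$$
Convexity gives $d^2(\phi,Q^\eta)\le d^2(\phi,Q)+2\eta$. For $T=\eta^{-\epsilon}$ with any fixed $\epsilon>0$, Assumption 2.1 makes the last term $O(\eta)$. ∎

**Lemma A.2.**

(a) For every model $Q$ and $s\ge0$, $\ \pi\{\phi:4d^2(\phi,Q)<h_\phi(s)\}\le2^{-s}$.

(b) Every codebook sequence eventually has $\min_{Q\in\mathcal M_C}d^2(\phi,Q)\ge h_\phi(2C)/4$.

(c) Some codebook sequence eventually has $\min_{Q\in\mathcal M_C}d^2(\phi,Q)\le h_\phi(C/2)$.

*Proof.* (a) Take $\phi$ in the set. The closed ball around $Q$ of radius $d(\phi,Q)$ lies in the closed ball around $\phi$ of twice that radius, so its mass is below $2^{-s}$. These balls around $Q$ are nested and cover the set.

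(b) By (a), the failure probability is at most $2^C2^{-2C}$. Apply Borel–Cantelli.

(c) Draw $2^C$ models independently from $\pi$. For each $\phi$, the failure probability is at most $\exp(-2^{C/2})$. Apply Borel–Cantelli, and fix the draws by Fubini's theorem. ∎

*Proof of Proposition 3.3.* The lower bound follows from Lemma A.2(b) and (1). For the upper bound, apply Lemma A.1 with $\eta=C^{-2s_+}$ to the codebooks of Lemma A.2(c), and use (1). ∎

**Lemma A.3.** Almost surely, for all large $N$ and all real $C\ge1$,
$$\tfrac12\min\{C,Nh_\phi(C)\}-3\log N\le\mathsf{Red}_N(\phi)\le C+N^{o(1)}\big(1+Nh_\phi(C)\big).$$

*Proof.* Write $P=\phi^{\otimes N}$. Unmarked integrals are against $U^{\otimes N}$.

For the lower bound, put $A=\int\sqrt{\psi^{\otimes N}}\,d\pi(\psi)$ and factor $q_N/P=(A/\sqrt P)\cdot q_N/(A\sqrt P)$. Jensen's inequality for each factor gives
$$\mathsf{Red}_N(\phi)\ge-\log\int\sqrt P\,A-\log\int\sqrt P\,q_N/A.$$
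The first integral equals
$$\int\big(1-d^2(\phi,\psi)/2\big)^N d\pi(\psi)\le2^{-C}+e^{-Nh_\phi(C)/2}.$$
The second has mean $1$ under $\phi\sim\pi$, so it is eventually at most $N^2$.

For the upper bound, put $\tilde q=\int(\psi^{\eta})^{\otimes N}d\pi(\psi)$ with $\eta=1/N$. Restrict this mixture to the ball defining $h_\phi(C)$. Jensen's inequality and Lemma A.1 give
$$D_{\mathsf{KL}}(P\|\tilde q)\le C+N^{o(1)}\big(1+Nh_\phi(C)\big).$$
Finally, $\mathsf{Red}_N(\phi)\le D_{\mathsf{KL}}(P\|\tilde q)+\log\int P\tilde q/q_N$. This integral has mean at most $1$, so it too is eventually at most $N^2$. ∎

## B Stable Coding: Proof of Theorem 4.3

We hash successive prefixes of $Y$, stopping just short of their information content. A few further bits make each stage lossless.

We use the following form of Chernoff's bound. A sum of independent indicators is at least $R$ with probability at most $2^{-R}$, provided $R$ is at least six times its mean.

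### B.1 Scales

There are deterministic $\epsilon_n\ge0$ with $\epsilon_n\to0$ such that eventually $-\log_2\mu(Y_{1:n})\ge n^{1-\epsilon_n}$. To obtain them, choose for each $i$ a threshold beyond which the bound with exponent $1-1/i$ always holds, except with probability $2^{-i}$. Then apply Borel–Cantelli.

Let $n_0=2$, and let $n_j$ be the least $n$ with $n^{1-\epsilon_n}\ge(j+4)n_{j-1}$. Then
$$n_j\ge2\cdot5^j,\qquad 2^j=n_j^{o(1)},\qquad n_j=n_{j-1}^{1+o(1)}.$$
Put $W_j=Y_{1:n_j}$ and $I_j=-\log_2\mu(W_j)$. Eventually $I_j\ge5n_{j-1}$.

### B.2 A Stable Code Length

For $w\in\{0,1\}^{n_j}$, define
$$\tilde\mu(w)=\sum_{w'\in\{0,1\}^{n_j}}\mu(w')\,n_j^{-|w-w'|}.$$
Let $\ell_j(w)$ be $\lfloor-\log_2\tilde\mu(w)\rfloor-2j$, clipped to $[0,n_j]$. Flipping one bit changes $\tilde\mu$ by a factor of at most $n_j$, so it changes $\ell_j$ by at most $\log_2n_j+1$.

We have $\mathbb E[\tilde\mu(W_j)/\mu(W_j)]\le(1+1/n_j)^{n_j}\le e$ and $\Pr(I_j>n_j+j)\le2^{-j}$. Thus eventually $\tilde\mu(W_j)\le2^j\mu(W_j)$ and $I_j\le n_j+j$. Consequently, eventually
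$$\ell_j(W_j)\ge I_j-3j-1\ge4n_{j-1}.\tag{2}$$

### B.3 Sparse Hash Matrices

Write $n=n_j$ and set
$$\lambda=4(n/n_{j-1})\lceil2\log_2n\rceil\log n=n^{o(1)}.$$
Let $\nu(i)$ be the largest power of two dividing $i$. Draw an $n\times n$ matrix $B_j$ over $\mathbb F_2$ with independent entries. An entry in row $i$ equals one with probability $(1-e^{-\lambda\nu(i)/n})/2$.

Since $\sum_{i\le n}\nu(i)\le2n\log_2n$, each column has expected weight at most $\lambda\log_2n$. By Chernoff's bound, with probability greater than $1/2$,
$$\text{every column of }B_j\text{ has weight at most }6\lambda\log_2n.\tag{3}$$

**Lemma B.1.** If $u$ has weight $r$ and $J$ is an interval of $b\ge n_{j-1}$ rows, then
$$\Pr\big((B_ju)_J=0\big)\le(1+2/n)2^{-b}+n^{-r}.$$

*Proof.* The case $r=0$ is trivial. Otherwise, coordinate $i$ of $B_ju$ vanishes with probability $(1+e^{-\lambda r\nu(i)/n})/2$, independently over $i$. Call row $i$ *dense* if $\lambda r\nu(i)\ge2n\log n$. For a dense row, this probability is at most $(1+n^{-2})/2\le2^{-1/2}$.

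If all rows are dense, the product over $J$ is at most $(1+2/n)2^{-b}$. Otherwise, the dense rows are the multiples of a power of two smaller than $4n\log n/(\lambda r)$. Then $J$ contains at least $r\lceil2\log_2n\rceil$ of them, and the product is at most $n^{-r}$. ∎

### B.4 The Construction

The hypothesis implies that $\mu$ has no atoms. We build successively finer finite partitions of $(\{0,1\}^{\mathbb N},\mu)$, ignoring null sets. Each cell has a binary label, and a label of length $a$ belongs to a cell of mass $2^{-a}$.

We start with the empty label. A refinement splits a cell into $2^b$ parts of equal mass and appends the $2^b$ words of length $b$ to its label. Every stage lengthens every label. The labels of the cells containing $Y$ therefore converge to a sequence $Z$ of exactly independent fair bits.

To *sort a cell by a function $F$ with $f$ bits*, order its points by the value of $F$, breaking ties lexicographically. Then cut it into $2^f$ consecutive parts of equal mass. A part is *pure* if $F$ is constant on it. Each value of $F$ meets at most two impure parts.

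Put $T_0=0$ and
$$f_j=2\lceil\log_2n_j\rceil,\qquad f_j'=T_{j-1}+f_j+5j+2,\qquad T_j=T_{j-1}+f_j+f_j'.$$
Then $T_j=O(2^j\log n_j)=n_j^{o(1)}$. Stage $j$ has three steps.

1. Sort every cell by $\ell_j(W_j)$ with $f_j$ bits.
2. Call a resulting cell *active* if it is pure with value $\ell\ge a+n_{j-1}$, where $a$ is its label length. Split each active cell according to $(B_jW_j)_{a+1:\ell}$. Equalize the $2^{\ell-a}$ parts by moving surplus mass from the large parts to the small ones. Leave the other cells unchanged.
3. Sort every cell by $W_j$ with $f_j'$ bits.

By induction, labels after stage $j$ have length at most $n_j+T_j$.

**Choosing $B_j$.** Fix the earlier matrices and an active cell, and put $b=\ell-a$. Let $W,W'$ be independent copies of $W_j$ conditioned on that cell. Since $\ell>0$, the definition of $\ell_j$ gives
$$\mathbb E\big[n_j^{-|W-W'|}\,\big|\,W\big]\le2^a\tilde\mu(W)\le2^{-b}4^{-j}.$$
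The $\chi^2$-divergence of the hash value from uniform is $2^b$ times its collision probability, minus one. By Lemma B.1, its mean over $B_j$ is at most $2/n_j+4^{-j}\le2\cdot4^{-j}$.

The fraction of the cell that is moved equals the total variation distance from uniform, which is at most $\frac12\sqrt{\chi^2}$. So the total moved mass has mean at most $2^{-j}$. By Markov's inequality, we can fix $B_j$ so that (3) holds and the moved mass is at most $2^{1-j}$.

**Late stages are regular.** Call stage $j$ *regular* if $Y$ lies in an active cell and is not moved. The impure parts in Step 1 have total mass at most $2(n_j+1)2^{-f_j}$, which is summable. For large $j$, labels after Step 1 have length at most $n_{j-1}+T_j\le2n_{j-1}$. By (2) and Borel–Cantelli, almost surely all late stages are regular.

### B.5 Decoding

Let $\Omega_i$ be the event that all stages from $i$ on are regular. Fix $j\ge i$, and let $A$ be the cell of $Y$ after Step 2 of stage $j$. On $\Omega_i$, the label of $A$ is determined by $W_j$, the label at the end of stage $i-1$, and at most $T_{j-1}+f_j$ sorting bits.

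Hence each value $w$ of $W_j$ is compatible on $\Omega_i$ with at most $c_i2^{T_{j-1}+f_j}$ cells, where $c_i$ depends only on $i$. Write $[w]$ for the set of sequences with prefix $w$. Summing over $w$ and the compatible cells gives
$$\Pr\Big(\Omega_i\ \text{ and }\ \mu(A\cap[W_j])<2^{-T_{j-1}-f_j-j}\mu(W_j)\Big)\le c_i2^{-j}.$$
Almost surely some $\Omega_i$ occurs, and at regular stages $\mu(A)=2^{-\ell_j(W_j)}$. By Borel–Cantelli and (2), eventually
$$\frac{\mu(A\cap[W_j])}{\mu(A)}\ge\frac1{K_j},\qquad K_j=2^{T_{j-1}+f_j+4j+1}.$$

In each cell, at most $K_j$ words have this much relative mass. The impure parts that they meet in Step 3 have relative mass at most $2K_j2^{-f_j'}=2^{-j}$. So eventually the cell of $Y$ after stage $j$ is pure, and its label determines $W_j$.

Let $j(k)$ be the least $j$ with $n_{j-1}\ge k$, and set $m(k)=2n_{j(k)}=k^{1+o(1)}$. The labels at each stage are prefix-free. For large $k$, those at stage $j(k)$ have length at most $m(k)$. This proves (c).

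### B.6 Stability

Define $G(y)_i=(B_sy_{1:n_s})_i$, where $s$ is the least index in $\{1,\dots,j(i)\}$ with $\ell_s(y_{1:n_s})\ge i$. If there is no such index, set $G(y)_i=0$.

Flip one bit of $y$. By (3), each vector $B_sy_{1:n_s}$ changes in $n_s^{o(1)}$ places. Each $\ell_s$ moves by at most $\log_2n_s+1$, and the index chosen for $i$ changes only if some $\ell_s$ crosses $i$. Summing over $s\le j(k)$ proves (a).

For (b), take $i$ large. By (2), bit $Z_i$ is written at a regular stage $s\le j(i)$. Suppose it is written in Step 2. Then $\ell_s(W_s)\ge i$. Every earlier stage $s'$ has $\ell_{s'}(W_{s'})<i$, because a regular stage extends the label to that length and only finitely many stages are irregular. Thus $Z_i=G(Y)_i$.

The remaining large positions are sorting bits, and at most $T_{j(k)}=k^{o(1)}$ of them lie among the first $k$. ∎

## C Proof of Theorem 4.2

We use two classical results.

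- *Johnson–Lindenstrauss (1984).* There is an absolute integer $c$ such that any set of at most $2^C$ points in a Hilbert space maps into $\mathbb R^{cC}$ with every distance multiplied by a factor in $[1/2,1]$.
- *Kirszbraun (1934).* A 1-Lipschitz map from a subset of a Hilbert space into a Euclidean space has a 1-Lipschitz extension to the whole space.

### C.1 A Sketch of Every Model

For $C=1,2,4,\dots$, take the codebook $\mathcal M_C$ of Lemma A.2(c) and put $D=cC$. Identify each model $Q$ with $\sqrt Q\in L^2(U)$. The two results give a 1-Lipschitz map $F$ from all models to $\mathbb R^D$ that shrinks distances between codewords by a factor of at most two. After a translation, $\|F\|\le\sqrt2$.

Define the 1-Lipschitz function
$$r(Q)=\max\Big\{C^{-s_+},\ \min_{Q'\in\mathcal M_C}d(Q,Q')\Big\}.$$
Lemma A.2 and (1) give $r(\phi)^2=h_\phi(C)C^{o(1)}$ almost surely.

Draw $u_1,\dots,u_D$ independently and uniformly from $[0,1]$. For $i\le D$, put
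$$e_i(Q)=\big\lfloor\log_2r(Q)+i/D\big\rfloor,\qquad v_i(Q)=\sqrt D\,2^{-e_i(Q)}F_i(Q)+u_i.$$
Note that $r/2<2^{e_i}\le2r$. *Block $C$* lists the pairs $(e_i(Q),\lfloor v_i(Q)\rfloor)$, each in a fixed field of $O(\log2C)$ bits. The *sketch* $Y(Q)$ is the concatenation of all blocks.

### C.2 The Sketch Is Stable

For fixed $\phi$, the numbers $v_i(\phi)$ are independent and uniform modulo one. For each integer $l\ge\log_2D$, at most $12l$ of them lie within $l/D$ of an integer, except with probability $2^{-12l}$. These probabilities are summable over $l$ and $C$.

By Borel–Cantelli and Fubini, we can fix the $u_i$ in all blocks so that, eventually in $C$ and for all $\tau\ge0$,
$$\#\{i:\operatorname{dist}(v_i(\phi),\mathbb Z)\le\tau\}\le12(\tau D+\log_2D+1).\tag{4}$$

Let $Q$ be any model and write $d(\phi,Q)=\varepsilon r(\phi)$. Suppose $0<\varepsilon\le1/2$. Then $|\log_2r(Q)-\log_2r(\phi)|\le2\varepsilon$, so at most $2\varepsilon D+1$ of the $e_i$ change. Over the other indices,
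$$\sum_i\big(v_i(Q)-v_i(\phi)\big)^2\le4\varepsilon^2D.$$
Thus at most $4\varepsilon^2D/\tau^2$ of these $v_i$ move by more than $\tau$. Any other index whose floor changes is counted in (4).

Taking $\tau=\varepsilon^{2/3}$ shows that $O(\varepsilon^{2/3}D+\log D)$ pairs change. This bound is trivial for $\varepsilon=0$ and for $\varepsilon>1/2$.

The first $n$ bits meet only blocks with $C\le n$, and for these $h_\phi(C)\ge h_\phi(n)$. The finitely many exceptional blocks contribute a constant. Summing over blocks, almost surely, for all $Q$,
$$|Y(Q)_{1:n}-Y(\phi)_{1:n}|\le n^{o(1)}\left(1+n\Big(\frac{L_\phi(Q)}{h_\phi(n)}\Big)^{1/3}\right).\tag{5}$$

### C.3 The Sketch Is Informative

Write $r=r(\phi)$. Block $C$ of $Y(\phi)$ determines each $F_i(\phi)$ to within $2r/\sqrt D$, so it determines a vector within $2r$ of $F(\phi)$. Let $\widehat Q$ be the codeword whose image is nearest to that vector, and let $Q_*$ be the codeword nearest to $\phi$.

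The vector is within $3r$ of $F(Q_*)$. Hence $\|F(\widehat Q)-F(Q_*)\|\le6r$, which gives $d(\widehat Q,Q_*)\le12r$ and $d(\phi,\widehat Q)\le13r$.

Put $Y=Y(\phi)$, with law $\mu$. Its first $n$ bits contain a complete block with $C=n^{1-o(1)}$. By (1), they determine a model $\widehat Q_n$ with
$$d^2(\phi,\widehat Q_n)\le h_\phi(n)\,n^{o(1)}\quad\text{almost surely}.\tag{6}$$

Fix $0<\epsilon<1$ and put $s=n^{1-\epsilon}$. By (1) and (6), the event
$$E_n=\{4d^2(\phi,\widehat Q_n)<h_\phi(s)\}$$
eventually holds. Lemma A.2(a) gives $\Pr(E_n,\,Y_{1:n}=w)\le2^{-s}$ for each word $w$. At most $2^{s/2}$ words of length $n$ have $\mu(w)\ge2^{-s/2}$, so
$$\Pr\big(E_n,\ \mu(Y_{1:n})\ge2^{-s/2}\big)\le2^{-s/2}.$$
This is summable in $n$. Since $\epsilon$ is arbitrary, $Y$ satisfies the hypothesis of Theorem 4.3.

### C.4 The Fact Basis

Take $Z$, $G$ and $m$ from Theorem 4.3. Then (K1) holds.

Define $\rho_i(Q)=G(Y(Q))_i$. Parts (a) and (b) of that theorem give
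$$\mathsf{Err}_k(Q)\le k^{o(1)}\big(1+|Y(Q)_{1:m(k)}-Y(\phi)_{1:m(k)}|\big).$$
Together with (5) and (1), this is (K3).

For (K2), let $n=k^{1-o(1)}$ be the largest integer with $m(n)\le k$. Given $z\in\{0,1\}^k$, apply the decoder of part (c), form $\widehat Q_n$ from the result, and set $M_z=\widehat Q_n^{\,\eta}$ with $\eta=k^{-2s_+}$. Eventually the decoder is correct on $Z_{1:k}$. Then (6), (1) and Lemma A.1 give (K2). ∎

## D Proofs of Theorem 5.1 and Corollary 5.2

We first record a consequence of (K1). For a fixed model $Q$, the count $\mathsf{Err}_k(Q)$ is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality,
$$\Pr\big(|\mathsf{Err}_k(Q)/k-1/2|>\beta\big)\le2e^{-2\beta^2k}.\tag{7}$$
Fix a codebook sequence and $\epsilon>0$. A union bound and Borel–Cantelli give
$$\max_{Q\in\mathcal M_C}|\mathsf{Err}_k(Q)/k-1/2|\to0\quad\text{almost surely, for }k=C^{1+\epsilon}.\tag{8}$$

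*Proof of Theorem 5.1.* Let (H) be the statement that $h_\phi(C)=C^{-\sigma+o(1)}$ almost surely.

**(H) implies (D).** Take $C=N^\alpha$ in Lemma A.3 and use $\alpha\sigma=1-\alpha$.

**(D) implies (H).** Taking $C=N^{\alpha\pm\epsilon}$ in Lemma A.3 gives
$$h_\phi(N^{\alpha+\epsilon})\le N^{\alpha-1+o(1)},\qquad h_\phi(N^{\alpha-\epsilon})\ge N^{\alpha-1-o(1)}.$$
Use the monotonicity of $h_\phi$ and let $\epsilon\to0$.

**(H) implies (Z).** Assumption 3.2 holds, so Theorem 4.2 applies.

**(Z) implies (M).** By (K2), the codebooks $\{M_z:z\in\{0,1\}^C\}$ achieve the stated loss. Suppose some codebook sequence had loss at most $C^{-\sigma-\epsilon}$ infinitely often, with positive probability. Take $k=C^{1+\epsilon/(2\sigma)}$. Then (K3) gives $\mathsf{Err}_k=o(k)$ along those capacities, contradicting (8).

**(M) implies (H).** The upper bound in (M) and Lemma A.2(b) give $h_\phi(2C)\le C^{-\sigma+o(1)}$. Now smooth the codebooks of Lemma A.2(c) with $\eta=C^{-2\sigma}$. The lower bound in (M) and Lemma A.1 give
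$$C^{-\sigma-o(1)}\le\big(h_\phi(C/2)+C^{-2\sigma}\big)C^{o(1)}.$$
These two bounds and monotonicity give (H). ∎

*Proof of Corollary 5.2.* Part (a) follows from (K3) and (8).

For (b), average the Bayesian predictive densities after $0,\dots,N-1$ sentences. By the chain rule and convexity, this model has expected loss at most $\mathsf{Red}_N(\phi)/N=N^{-\alpha\sigma+o(1)}$, given $\phi$. Markov's inequality and (K3) prove the first claim.

For the second, put $k=N^{\alpha+\epsilon}$. Let $E$ be the event that the learner's error rate differs from $1/2$ by more than a fixed $\beta>0$. If the data were drawn from $q_N$ independently of $\phi$, then (7) would bound the probability of $E$. By Markov's inequality and Borel–Cantelli, its $q_N$-probability given $\phi$ is eventually at most $e^{-\beta^2k}$. Data processing for KL divergence now gives, under the true law,
$$\Pr(E\mid\phi)\le\frac{\mathsf{Red}_N(\phi)+\log2}{\beta^2k}\to0.\qquad∎$$

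## E Proof of Theorem 5.3

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. We use the concentration inequality $\int e^{\operatorname{dist}(y,S)^2/4}\,d\gamma(y)\le1/\gamma(S)$ (Maurey, 1991). It implies
$$\gamma(S)\ge e^{-s}\quad\Longrightarrow\quad\gamma\{y:\operatorname{dist}(y,S)\ge3\sqrt s\}\le e^{-s}.\tag{9}$$

### E.1 Very Stable Codes Are Nearly Constant

**Lemma E.1.** Fix $0<\kappa<1/3$. Let $A\subset\mathbb R^D$ be compact with $\gamma(A)\ge1/2$. Let $z:A\to\{0,1\}^k$ be measurable and satisfy
$$|z(y)-z(y')|\le k^{2/3-\kappa}\big(2+\|y-y'\|\big).$$
Then $z$ is within $o(k)$ of a single word, outside a set of measure $o(1)$. The estimates are uniform in $D$, $A$ and $z$ as $k\to\infty$.

*Proof.* Put $\Lambda=\log^2k$. Let $A'$ be the closed $3\log k$-neighborhood of $A$. By (9), $\gamma(A')\ge1-e^{-\Lambda}$. Extend $z$ to $A'$ by a measurable choice of nearest point in $A$. The hypothesis then holds on $A'$ with $2+6\log k$ in place of $2$.

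Put $J=\lceil k^{1/3}\rceil$ and $\tau^2=1-\cos(\pi/(2J))\le2k^{-2/3}$. Write $y=\sqrt{1-\tau^2}\,g+\tau\xi$, where $g$ and $\xi$ are independent standard Gaussian vectors. Condition on a value of $g$ with $\Pr(y\in A'\mid g)\ge1/2$. This excludes probability at most $2e^{-\Lambda}$.

Let $u$ be the least integer at least $\Lambda$ for which some Hamming ball $B$ of radius $u$ satisfies
$$\Pr(y\in A',\ z(y)\in B\mid g)\ge1/3.$$
The ball has at most $(k+1)^u$ words. So some word $c_g$ has conditional probability at least $e^{-s}$, where $s=2u\log k$.

Apply (9) to $\xi$. Except with conditional probability $e^{-\Lambda}$, the point $y$ is within $3\tau\sqrt s$ of $z^{-1}(c_g)$. If also $y\in A'$, then
$$|z(y)-c_g|\le v:=8k^{2/3-\kappa}(\log k)\big(1+\sqrt{uk^{-2/3}}\big).$$
Minimality of $u$ gives $u\le v+1$. Hence $w=uk^{-2/3}$ satisfies $w\le9k^{-\kappa}(\log k)(1+\sqrt w)$. For large $k$ this forces $w\le1$, so $v\le16k^{2/3-\kappa}\log k$.

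Now take two independent copies of $\xi$ with the same $g$. We conclude that two standard Gaussian vectors with correlation $\cos(\pi/(2J))$ lie in $A'$ and have codes within $32k^{2/3-\kappa}\log k$, except with probability $O(e^{-\Lambda})$.

For independent $y,y'\sim\gamma$, apply this to consecutive points of the path
$$\cos\Big(\frac{j\pi}{2J}\Big)\,y+\sin\Big(\frac{j\pi}{2J}\Big)\,y',\qquad j=0,\dots,J.$$
Except with probability $O(Je^{-\Lambda})=o(1)$, we get $|z(y)-z(y')|=O(k^{1-\kappa}\log k)$. Fixing a suitable $y'$ proves the lemma. ∎

### E.2 The Source Has the Stated Scaling Law

Take $U$ to be the sentence distribution for $x=0$. At a sentence $(i,\omega)$, the log density is $x_i\omega-x_i^2/2$. All its moments are finite under the joint law, so Assumption 2.1 holds. The loss of the model $x'$ in the world $x$ is $\frac12\sum_ip_i(x_i-x_i')^2$.

Let $N_i$ count the sentences on topic $i$. The Gaussian KL formula gives
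$$\mathsf{Red}_N(x)=\frac12\sum_i\mathbb E\Big[\log(1+N_i)-\frac{N_i}{1+N_i}+\frac{N_i\,x_i^2}{1+N_i}\Big].$$
Every bracket is nonnegative, and is at least $\log2-1/2$ when $N_i\ge1$. The terms with $i\le N^\alpha$ therefore sum to $\Omega(N^\alpha)$.

For the upper bound, the $i$-th expectation is at most $\log(1+Np_i)+\min\{1,Np_i\}x_i^2$. Almost surely $x_i^2=O(\log(i+1))$, so the sum is $O(N^\alpha\log N)$. Thus (D) holds.

### E.3 No Larger Exponent Is Possible

Suppose (K1) and (K3) hold with exponent $\theta>1/3$. Since $\mathsf{Err}_k\le k$, we may lower $\theta$ and assume $\theta\le1/2$. Put
$$\kappa=(\theta-1/3)/2,\qquad\epsilon=\min\{\alpha\kappa/2,\ \sigma/7\},\qquad\Delta(x,x')=k^\sigma\sum_ip_i(x_i-x_i')^2.$$

Apply (K3) to the model $x'$, once in the world $x$ and once in the world $x'$. This gives sets $S_k$ of probability $1-o(1)$ such that
$$|Z_{1:k}(x)-Z_{1:k}(x')|\le k^\epsilon\big(1+k\Delta(x,x')^\theta\big)\quad\text{for all }x,x'\in S_k.\tag{10}$$
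After removing probability $o(1)$, we may also assume that every $x\in S_k$ satisfies
$$|x_i|\le k\ \text{ for }i\le k^{1-\epsilon},\qquad k^\sigma\sum_{i>k^2}p_ix_i^2\le k^{-\sigma/2}.$$
The second condition follows from Markov's inequality, since its left side has mean $O(k^{-\sigma})$.

Write $x=(a,y)$, where $y$ holds the coordinates with $k^{1-\epsilon}<i\le k^2$ and $a$ holds the rest. On the coordinates of $y$, we have $k^\sigma p_i\le k^{\epsilon/\alpha-1}$. So for fixed $a$, the right side of (10) is at most
$$k^\epsilon+k^{1-\theta+2\epsilon/\alpha}\|y-y'\|^{2\theta}\le k^{2/3-\kappa}\big(2+\|y-y'\|\big).$$

For all $a$ outside a set of probability $o(1)$, the slice $\{y:(a,y)\in S_k\}$ has measure $1-o(1)$. Apply Lemma E.1 to a compact subset of the slice with measure $1-o(1)$. We obtain a word $c(a)$ such that, for a set of $y$ of measure $1-o(1)$,
$$(a,y)\in S_k\quad\text{and}\quad|Z_{1:k}(a,y)-c(a)|=o(k).\tag{11}$$

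Group these values of $a$ by rounding their first $k^{1-\epsilon}$ coordinates down to multiples of $k^{-\sigma}$. There are $e^{o(k)}$ groups. If $a$ and $a'$ are in the same group, some $y$ satisfies (11) for both, and
$$\Delta\big((a,y),(a',y)\big)\le k^{-\sigma}+4k^{-\sigma/2}.$$
Since $\epsilon<\theta\sigma/2$, equations (10) and (11) give $|c(a)-c(a')|=o(k)$.

Therefore, with probability $1-o(1)$, the word $Z_{1:k}$ lies in a union of $e^{o(k)}$ Hamming balls of radius $o(k)$. This union contains only $e^{o(k)}$ words. By (K1), however, $Z_{1:k}$ is uniform on $2^k$ words, a contradiction. ∎
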